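# A Nearly Tight Lower Bound for Randomized Pivot Rules on Problems of LP-Type

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm of Matoušek, Sharir, and Welzl (MSW) solves every basis regular problem of LP-type with $n$ constraints and combinatorial dimension $d$ in at most $e^{4\sqrt{d\ln(n-d+1)}}$ expected pivot steps. We show that no pivot rule can improve the square root in this bound. For large $d$ and $n\ge 2d$, every randomized pivot rule needs $2^{\Omega(\sqrt d)}$ steps on some basis regular problem. The rule may use unlimited memory and computation, and it may choose among all admissible leaving constraints. It may not try out a pivot step without making it, or return to an earlier basis. For algorithms without these two restrictions, which may even ask for the value of any set of at most $d+1$ constraints, we prove a lower bound of $2^{\Omega(d^{1/3})}$. Both bounds come from one family of random problems. These problems are abstract, and we do not claim that they are linear programs.

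## 1 Introduction

A problem of LP-type consists of $n$ constraints and a function which assigns an optimal value to each subset of them. The task is to find a minimal subset with the same value as the whole set. Sharir and Welzl [13] introduced this framework in order to isolate the properties of linear programming on which randomized incremental algorithms rely. An algorithm sees the problem through two primitives, a violation test and a basis computation. Our concern is how often they must be called, in terms of the combinatorial dimension $d$.

In 1992 Kalai [7] and Matoušek, Sharir, and Welzl [10] obtained the first subexponential bounds for linear programming. The bound in [10] is $e^{O(\sqrt{d\ln n})}$ and holds for all basis regular problems of LP-type. Gärtner [4] extended such bounds to a wider class of problems. For $n=O(d)$, Hansen and Zwick [5] gave a pivot rule with the bound $2^{O(\sqrt d)}$. For acyclic unique sink orientations of the $d$-cube, which form a special case, they recently improved the constant in the exponent, and they list a bound of $e^{o(\sqrt d)}$ as a major open problem [6].

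Finschi [2] worked out the MSW algorithm as a complete dual simplex method. He found it far faster on random linear programs than its analysis predicts, and asked whether this or some other randomized combinatorial pivot algorithm is polynomial. His analysis, like the original one, rests on the LP-type axioms. This leads to the question studied here: how fast can any pivot rule be if only these axioms are available?

Subexponential lower bounds are known for particular rules. Matoušek [9] proved one for MSW, and Matoušek and Szabó [11] proved one for Random-Edge, both on abstract problems. Friedmann, Hansen, and Zwick [3] obtained such bounds for Random-Facet on linear programs.

The bounds known for all rules at once are much weaker. For acyclic unique sink orientations, Schurr and Szabó [12] proved an almost quadratic deterministic bound. Baligács, Disser, and Mosis [1] recently proved that every randomized algorithm needs $d^{\Omega(\log d)}$ queries, and this carries over to the two LP-type primitives. They also report a recent disproof of the polynomial Hirsch conjecture, which makes every simplex rule superpolynomial. By the theorem of Kalai and Kleitman [8], however, diameters cannot give more than a quasi-polynomial lower bound. Gärtner [4] has an exponential lower bound, but it concerns deterministic algorithms in his more general model.

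We prove two results for basis regular problems with $n\ge 2d$ and large $d$.

- Every randomized pivot rule, in the sense of definition 2, needs $2^{\Omega(\sqrt d)}$ pivot steps (theorem 11). For $n$ polynomial in $d$, the MSW rule is therefore optimal among such rules up to a factor $O(\sqrt{\ln d})$ in the exponent. For $n=O(d)$ our exponent has the same order as that of [5].
- Every randomized algorithm which uses the two primitives, or values of arbitrary sets of at most $d+1$ constraints, needs $2^{\Omega(d^{1/3})}$ operations (theorem 13).

The difficulty is that a basis has only $d$ elements but must certify exponentially much past work. Short certificates for late stages therefore exist, and an algorithm must be kept from finding them early. We use two ideas. First, the certificates for late stages are hidden among far more numerous certificates for early stages. Second, the constraints form two sides which are needed alternately, and a basis has room for most of one side only. Filling one side thus destroys what was collected on the other.

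Hiding a shortcut where the algorithm has not looked is also the principle of [12] and [1], although our construction does not replace faces of a cube as they do. Our stages are random monotone formulas in disjunctive normal form, of the kind used by Talagrand [14] in another context.

## 2 Optimization Problems of LP-Type

We use the conventions of [2]: values decrease when constraints are added, and $+\infty$ marks an unbounded or undefined problem. We write $G+h$ for $G\cup\{h\}$.

**Definition 1 (Problems of LP-Type)** *Let $H$ be a finite set, and let $v$ map the subsets of $H$ to $\mathbb Z\cup\{+\infty\}$. The pair $(H,v)$ is* of LP-type *if for all $F\subseteq G\subseteq H$ and $h\in H$:*

- **Monotonicity:** $v(F)\ge v(G)$.
- **Locality:** *If $v(F)=v(G)<+\infty$ and $v(G+h)<v(G)$, then $v(F+h)<v(F)$.*

*A constraint $h$ is* violated *by $G$ if $v(G+h)<v(G)$. A* basis *is a set of finite value all of whose proper subsets have larger value. An* optimal basis *of $G$ is a basis $B\subseteq G$ with $v(B)=v(G)$. The problem is* basis regular of dimension $d$ *if every basis has exactly $d$ elements.*

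The general definition allows any linearly ordered set of values, including $-\infty$ for infeasible problems. Integer values suffice for our lower bounds.

A *violation test* decides whether a constraint $h$ is violated by a basis $B$. A *basis computation* returns an optimal basis of $B+h$ for a violated $h$. In a basis regular problem this exchanges one constraint, as in a step of the dual simplex method.

## 3 Pivot Rules and the Algorithm of Matoušek, Sharir, Welzl

**Definition 2 (Pivot Rule)** *A* pivot rule *starts from a given basis $B_0$ and its value. Step $i=1,2,\dots$ is as follows.*

1. *The rule is told all constraints violated by $B_{i-1}$. If there is none, it stops. Otherwise it chooses one of them, $h_i$, and we put $G_i:=B_{i-1}+h_i$.*
2. *The rule is told $v(F)$ for all $F\subseteq G_i$. It chooses an optimal basis $B_i$ of $G_i$.*

*Both choices may depend in any way on the entire history and on random bits. We put $G_0:=B_0$.*

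Since the rule chooses $B_i$ itself, a lower bound in this model does not depend on how a basis computation breaks ties.

The MSW algorithm applies each basis computation to the result of the preceding one, so it is a pivot rule. We use its analysis only for comparison.

**Theorem 3 (Analysis of MSW; see [10] and [2])** *On a basis regular problem of dimension $d$ with $n$ constraints, the expected number of pivot steps of MSW is at most $e^{4\sqrt{d\ln(n-d+1)}}$.*

## 4 A Family of Random Problems of LP-Type

### 4.1 Stages and Keys

Let $\gamma,r\ge1$, $d$ and $n$ be integers with
$$d\ge 210\,\gamma r^2,\qquad n\ge 2d.$$
Put
$$C:=2^\gamma,\qquad k:=10\gamma r,\qquad w:=\lceil 2d/3\rceil .$$
Then
$$w+7rk\le d,\qquad k\le w/14,\qquad d+1\le 1.6\,w. \tag{1}$$

Let $|H|=n$, and fix two disjoint subsets $H^0,H^1$ of size $w$, called the *sides*. For $G\subseteq H$ put $G^s:=G\cap H^s$.

We define ordered trees $\mathcal T_\ell$ recursively. The tree $\mathcal T_0$ is a single node. The root of $\mathcal T_\ell$ has six subtrees, in the order
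$$\mathcal T_0,\ \mathcal T_{\ell-1},\ \mathcal T_0,\ \mathcal T_{\ell-1},\ \mathcal T_0,\ \mathcal T_{\ell-1}.$$
The root of a copy of $\mathcal T_\ell$ has *level* $\ell$. By induction, $\mathcal T_\ell$ has at most $6^j$ nodes of level $\ell-j$. We work with $\mathcal T_r$. A node is not counted among its own ancestors or descendants.

Each node $\nu$ has two *stages*, $(\nu,0)$ followed by $(\nu,1)$. We list the nodes in postorder and number the stages accordingly from $1$ to $T$. Consecutive stages belong to opposite sides, and
$$2\cdot3^r\le T\le 4\cdot 6^r.$$

Each node *issues* some $k$-subsets of $H^0$ and some $k$-subsets of $H^1$, called its *keys*. For now the choice is arbitrary.

**Definition 4 (The Value Function)** *A set $G$* passes *the stage $(\nu,s)$ if $G^s$ contains a key issued by $\nu$ or by an ancestor of $\nu$. Let $t(G)$ be the number of the first stage which $G$ does not pass. If this stage has side $s$, put $m(G):=|G^s|$. If $G$ passes all stages, put $t(G):=T+1$ and $m(G):=0$. Define*
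$$v(G):=\begin{cases}+\infty&\text{if }|G|<d,\\ -(w+1)\,t(G)-m(G)&\text{if }|G|\ge d.\end{cases}$$

Since $0\le m(G)\le w$, a finite value determines both $t(G)$ and $m(G)$.

**Theorem 5** *For every choice of keys, $(H,v)$ is of LP-type, and its bases are exactly the $d$-subsets of $H$. Let $|G|\ge d$. If $t(G)\le T$ and stage $t(G)$ has side $s$, then the constraints violated by $G$ are those in $H^s\setminus G$. If $t(G)=T+1$, there are none.*

**Proof:**

- **Monotonicity:** If $F\subseteq G$, then $t(F)\le t(G)$, and in case of equality $m(F)\le m(G)$.

- **Violated constraints:** Adding $h\in H^s\setminus G$ increases $t(G)$, or preserves it and increases $m(G)$. Adding any other constraint leaves $G^s$ unchanged, hence also $t(G)$ and $m(G)$. If $t(G)=T+1$, then $G$ has the smallest possible value.

- **Locality:** Let $F\subseteq G$ have the same finite value. Then $t(F)=t(G)$. If this is a stage with side $s$, then $|F^s|=|G^s|$, so $F^s=G^s$. Thus $F$ and $G$ violate the same constraints.

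- **Cardinality of a basis:** Every $d$-subset is a basis, because its proper subsets have value $+\infty$. It remains to show that every $G$ with $|G|\ge d$ has a $d$-subset of the same value. It suffices to find $K\subseteq G$ with $|K|\le d$, $t(K)=t(G)$ and $m(K)=m(G)$, since $K$ can then be filled up from $G$.

  If $t(G)=T+1$, let $K$ consist of one key of the root on each side.

  Otherwise let $(\nu,s)$ be stage $t(G)$. Consider the nodes $\lambda$ which precede $\nu$ in postorder and are children of $\nu$ or of an ancestor of $\nu$. There are at most $6r$ of them, and their subtrees contain all nodes preceding $\nu$. For each such $\lambda$ choose a key in $G$ by which $G$ passes $(\lambda,1-s)$. This key passes every stage of side $1-s$ in the subtree of $\lambda$. If $s=1$, also choose a key by which $G$ passes $(\nu,0)$.

  Let $K$ be the union of these keys and $G^s$. Then $K$ passes all stages before $(\nu,s)$, and $K^s=G^s$. By (1), $|K|\le w+(6r+1)k\le d$. ∎

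### 4.2 The Random Choice of Keys

For each node $\nu$ and each $k$-subset $Y$ of a side we toss an independent coin $\xi(\nu,Y)$. The node issues $Y$ if the coin succeeds. For a node of level $\ell$ the success probability is
$$p_\ell:=C^{2r-\ell}\Big/\binom wk .$$
This is at most $1$, because $\binom wk\ge2^k=C^{10r}$. Note that $p_{\ell-j}=C^jp_\ell$.

For a subset $S$ of a side we write $\langle S\rangle:=\binom{|S|}k$. We call $S$ *small* if $|S|\le0.8\,w$.

A node $\mu$ is *saturated* if the following holds for every node $\nu$ in its subtree, including $\mu$: if $\nu$ has level $\ell$, then every subset $S$ of a side with $p_\ell\langle S\rangle\ge w$ contains a key issued by $\nu$.

**Lemma 6**

*(i) If $|G|\le d+1$, then $G^0$ or $G^1$ is small.*

*(ii) If $S$ is small, then $p_\ell\langle S\rangle\le C^{-r}$ for all $\ell$.*

*(iii) With probability tending to $1$ as $r\to\infty$, the root is saturated and $t(H)=T+1$.*

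**Proof:** Part (i) follows from (1).

For (ii), $0.8^{10}<1/8$ gives $\langle S\rangle/\binom wk\le0.8^k\le C^{-3r}$.

For (iii), a set with $p_\ell\langle S\rangle\ge w$ contains no key of a given node of level $\ell$ with probability at most $e^{-w}$. So the root fails to be saturated with probability at most $4\cdot6^r(2/e)^w$, where $w\ge140r^2$. The root issues keys on both sides with probability at least $1-2e^{-C^r}$, and in that case $t(H)=T+1$. ∎

We will uncover coins only when they are needed. Suppose that a procedure uncovers coins one at a time, each at most once, and decides before uncovering a coin whether to *mark* it. If all marked coins have success probability $p$, their outcomes form an initial part of a sequence of independent trials. Hence:

- **(C1)** The expected number of marked successes is $p$ times the expected number of marked coins.
- **(C2)** The probability of a success among the first $\lfloor\theta\rfloor$ marked coins is at most $p\theta$.
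- **(C3)** The expected number of marked failures before the first marked success is at most $1/p$.

## 5 The Lower Bound for Pivot Rules

In this section $d$ is sufficiently large, and
$$\gamma:=20,\qquad r:=\lfloor\sqrt{d/4200}\rfloor .$$
Thus $C=2^{20}$ and $k=O(\sqrt d)$. We fix a starting basis $B_0$ with $\lfloor d/2\rfloor$ elements in $H^0$ and $\lceil d/2\rceil$ in $H^1$. Both parts are small. Until the proof of theorem 11 we also fix a deterministic pivot rule, which may know the construction but not the coins.

The first subsection describes what the rule learns. The second shows that passing a leaf leaves it with few $k$-subsets. The third shows that it is then unlikely to meet a key of the next node ahead of time. In subsection 5.4 we combine these facts by induction on the level.

### 5.1 The Course of a Run

We have $t(B_i)=t(G_i)$, and this number never decreases. Step $i$ *belongs* to the stage $t(G_{i-1})$. If that stage has side $s$, then $B_{i-1}^s=G_{i-1}^s$, and theorem 5 gives
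$$G_i^s=G_{i-1}^s+h_i,\qquad G_i^{1-s}\subseteq G_{i-1}^{1-s}. \tag{2}$$

Let $\tau(t)$ be the first $i$ with $t(G_i)\ge t$, or $\infty$ if there is none. If the subtree of a node $\nu$ has the stages $a,\dots,b$, put
$$\alpha_\nu:=\tau(a),\qquad\beta_\nu:=\tau(b-1),\qquad\omega_\nu:=\tau(b+1).$$
These are the times at which the run enters the subtree, has passed all descendants of $\nu$, and has passed $\nu$. A range of times with upper end $\infty$ extends to the end of the run.

Everything the rule has been told when it chooses $h_{i+1}$ is determined by the values $v(F)$ with $F\subseteq G_j$ and $j\le i$. Moreover $t(F)\le t(G_j)$ for such $F$. This has two consequences:

- **(R1)** The time $\tau(t)$ and the sets $G_0,\dots,G_{\tau(t)}$ depend only on coins which can supply a key for a stage before $t$. In particular, the sets up to $G_{\alpha_\nu}$ do not depend on the coins in the subtree of $\nu$.
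- **(R2)** Let $\nu$ lie in the subtree of $\mu$, and let the coins of all nodes other than $\nu$ be given. The run can be simulated by uncovering $\xi(\nu,Y)$ only at the first time $i\ge\alpha_\mu$ with $Y\subseteq G_i$.

**Definition 7 (Light Sets; Unaided Passage)** *A set $G$ is* light *if $\langle G^0\rangle+\langle G^1\rangle\le11/p_0$. A node $\nu$ is* passed unaided *if $\omega_\nu<\infty$ and no $G_i$ with $\alpha_\nu\le i\le\omega_\nu$ contains a key issued by an ancestor of $\nu$.*

By lemma 6 (ii), $G_0$ is light.

### 5.2 Passing a Leaf

**Lemma 8** *Let $\lambda$ be a leaf, and fix the coins of all other nodes. Outside an event of probability at most $0.01$ the following holds: if $\lambda$ is passed unaided, then $\omega_\lambda>\alpha_\lambda$ and $G_{\omega_\lambda}$ is light.*

**Proof:** For $s\in\{0,1\}$, consider the modified run in which $\lambda$ issues no key on side $s$ and all other coins are unchanged. List the sets $G_i^s$ of that run, from the time it reaches stage $(\lambda,s)$ until it passes this stage or stops. By (2) they form a chain $\mathcal S_s$ which grows by one element at a time. This chain is independent of the coins of $\lambda$ on side $s$.

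The true run follows $\mathcal S_s$ up to and including the first member which contains a key of $\lambda$. If $\lambda$ is passed unaided, then stage $(\lambda,s)$ is passed exactly at that member.

We exclude the following events.

- For $s=0$ or $s=1$, the largest small member of $\mathcal S_s$ exists and contains a key of $\lambda$. By lemma 6 (ii) this has probability at most $2C^{-r}$.
- The first member $S$ of $\mathcal S_1$ with $\langle S\rangle\ge5/p_0$ exists and contains no key of $\lambda$. This has probability at most $e^{-5}$.

The sum of these probabilities is less than $0.01$.

Suppose that neither event occurs and that $\lambda$ is passed unaided. When $(\lambda,0)$ is passed, side $0$ is not small, so side $1$ is small by lemma 6 (i). Hence passing $(\lambda,1)$ takes at least one further step, and $\omega_\lambda>\alpha_\lambda$.

Put $G:=G_{\omega_\lambda}$. The set $G^1$ is not small, so $|G^1|\ge2k$. Its predecessor $S$ in $\mathcal S_1$ contains no key of $\lambda$, so $\langle S\rangle<5/p_0$. Therefore
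$$\langle G^1\rangle=\frac{|G^1|}{|G^1|-k}\,\langle S\rangle\le\frac{10}{p_0}.$$
Finally $G^0$ is small, so $\langle G^0\rangle\le1/p_0$. ∎

### 5.3 Keys Found Ahead of Time

A node $\mu$ of level at least $1$ is *anticipated* if some $G_i$ with $\alpha_\mu\le i\le\beta_\mu$ contains a key issued by $\mu$.

**Lemma 9** *Let $\mu$ have level $\ell\ge1$. Fix the coins outside its subtree so that $\alpha_\mu<\infty$ and $G_{\alpha_\mu}$ is light. Then the probability that $\mu$ is both saturated and anticipated is at most $0.02$.*

**Proof:** Put $p:=p_\ell$, $\alpha:=\alpha_\mu$ and $\theta:=1/(100p)$. For $i\ge\alpha$, let $N_i$ count the $k$-subsets of a side which lie in at least one of $G_\alpha,\dots,G_i$. Let $i^*$ be the earliest of three times: $\beta_\mu$, the end of the run, and the first $i$ with $N_i>\theta$.

Uncover and mark the coins of $\mu$ as in (R2). If $\mu$ is anticipated and $N_{i^*}\le\theta$, then one of the first $\lfloor\theta\rfloor$ marked coins succeeds. By (C2) this has probability at most $0.01$. It remains to prove
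$$\Pr[\,\mu\text{ is saturated and }N_{i^*}>\theta\,]\le0.01. \tag{3}$$

Since $G_\alpha$ is light, $N_\alpha\le11/(Cp)<\theta$. Put $n_i:=N_i-N_{i-1}$ for $\alpha<i\le i^*$. Each of these steps belongs to a stage $(\nu,s)$ of a descendant of $\mu$. By (2), the sets counted by $n_i$ lie in $G_i^s$ and contain $h_i$.

Fix such a stage, with $\nu$ of level $\ell-j$. At most one of its steps passes the stage. We distinguish three kinds of steps.

- **Steps which do not pass the stage.** Uncover the coins of $\nu$ as in (R2), and mark those uncovered in steps belonging to $(\nu,s)$. A marked success passes the stage. So in steps of the present kind all marked coins are failures which precede any marked success. By (C3), the sum of their $n_i$ has expectation at most $1/p_{\ell-j}=C^{-j}/p$.

- **The passing step, if $G_i^s$ is small.** By lemma 6 (ii), $n_i\le\langle G_i^s\rangle\le C^{-j}/p$.

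- **The passing step, if $G_i^s$ is not small.** Put $S:=G_{i-1}^s$. By (1), $|S|-k+1\ge w/2$, so
$$n_i\le\binom{|S|}{k-1}=\frac{k}{|S|-k+1}\,\langle S\rangle\le\frac{2k}w\,\langle S\rangle .$$
  We have $\langle S\rangle\le N_{i-1}\le\theta\le1/p$. Also $S$ contains no key of $\nu$, so $\langle S\rangle\le wC^{-j}/p$ if $\mu$ is saturated. In that case a weighted geometric mean of the two bounds gives
$$n_i\le\frac{2k}{w}\cdot\frac{(wC^{-j})^{1/4}}p=\frac{2k}{w^{3/4}}\cdot\frac{32^{-j}}p .$$

For each $j\ge1$ there are at most $2\cdot6^j$ stages. If $\mu$ is saturated, the steps of the third kind therefore contribute at most
$$\frac{4k}{w^{3/4}\,p}\sum_{j\ge1}\Big(\frac6{32}\Big)^j .$$
As $k/w^{3/4}=O(d^{-1/4})$, this is at most $\theta/2$ for large $d$.

The number $N_\alpha$ and the steps of the first two kinds together have expectation at most
$$\frac{11}{Cp}+\frac4p\sum_{j\ge1}\Big(\frac6C\Big)^j\le\frac{36}{Cp}.$$
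By Markov's inequality they exceed $\theta/2$ with probability at most $7200/C<0.01$. This proves (3). ∎

### 5.4 Analysis of an Arbitrary Pivot Rule

A node $\mu$ of level $\ell$ is *cheap* if it is saturated and passed unaided, $G_{\alpha_\mu}$ is light, and $\omega_\mu-\alpha_\mu<2^\ell$.

**Lemma 10** *For every node $\mu$ and every choice of the coins outside its subtree, $\mu$ is cheap with probability at most $0.1$.*

**Proof:** We use induction on the level $\ell$. For $\ell=0$ the claim follows from lemma 8.

Let $\ell\ge1$, and let $\lambda_1,\nu_1,\lambda_2,\nu_2,\lambda_3,\nu_3$ be the children of $\mu$ in order. By (R1), the fixed coins determine $\alpha_\mu$ and $G_{\alpha_\mu}$. We may assume that $\alpha_\mu<\infty$ and that $G_{\alpha_\mu}$ is light. Consider three events.

- The node $\mu$ is saturated and anticipated. By lemma 9 this has probability at most $0.02$.
- The exceptional event of lemma 8 occurs for one of $\lambda_1,\lambda_2,\lambda_3$. This has probability at most $0.03$.
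- At least two of $\nu_1,\nu_2,\nu_3$ are cheap. For $a<b$, (R1) shows that the coins outside the subtree of $\nu_b$ determine whether $\nu_a$ is cheap. By induction both are cheap with probability at most $0.01$. So this event has probability at most $0.03$.

Suppose that $\mu$ is cheap and none of these events occurs. All six children are saturated. Their intervals $[\alpha,\omega]$ follow one another and make up $[\alpha_\mu,\beta_\mu]$. Since $\mu$ is passed unaided and is not anticipated, all six children are passed unaided.

As $\alpha_{\nu_a}=\omega_{\lambda_a}$, lemma 8 shows that $G_{\alpha_{\nu_a}}$ is light for $a=1,2,3$. At least two of the nodes $\nu_a$ are not cheap, so each of these takes at least $2^{\ell-1}$ steps. Then $\omega_\mu-\alpha_\mu\ge2^\ell$, a contradiction.

Hence $\mu$ is cheap with probability at most $0.08$. ∎

**Theorem 11 (Lower Bound for Pivot Rules)** *Let $d$ be sufficiently large and $n\ge2d$. For every randomized pivot rule in the sense of definition 2, there are a basis regular problem of LP-type of dimension $d$ with $n$ constraints and a starting basis such that the rule makes at least $2^{\sqrt d/70}$ pivot steps with probability at least $4/5$.*

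**Proof:** First let the rule be deterministic. By lemmas 6 (iii) and 10, with probability at least $4/5$ the root is saturated and not cheap, and $t(H)=T+1$.

In this case the rule can stop only at a basis which passes all stages. Indeed, if a basis fails a stage of side $s$, it does not contain all of $H^s$, and so it violates a constraint. The root has no ancestors, so it is passed unaided. It is entered at time $0$, and $G_0$ is light. Since it is not cheap, the run has at least $2^r$ steps. For large $d$ we have $r\ge\sqrt d/70$.

For a randomized rule this holds for every value of its random bits. Averaging over the finitely many choices of keys gives one problem with the stated property. ∎

Together with theorem 3 we obtain:

**Corollary 12** *Let $2d\le n\le d^{O(1)}$. On basis regular problems of dimension $d$ with $n$ constraints, the best worst-case expected number of steps of a pivot rule in the sense of definition 2 lies between $2^{\Omega(\sqrt d)}$ and $2^{O(\sqrt{d\ln d})}$. In particular it equals $\exp(d^{1/2+o(1)})$.*

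## 6 The Lower Bound for Arbitrary Algorithms

A pivot rule examines one chain of sets in each stage. A general algorithm can return to a stage and collect many keys there. We compensate by making the ratio $C$ exponentially large, which makes the keys longer.

An *operation* is a violation test, a basis computation, or a *query* for $v(F)$, where $F$ is any set of at most $d+1$ constraints. The bases supplied to the primitives need not have been encountered before, and a basis computation may return all optimal bases.

**Theorem 13 (Lower Bound for Arbitrary Algorithms)** *Let $d$ be sufficiently large and $n\ge2d$. For every randomized algorithm which performs at most $2^{d^{1/3}/10}$ operations, there is a basis regular problem of LP-type of dimension $d$ with $n$ constraints on which the algorithm finds an optimal basis of $H$ with probability at most $1/10$.*

**Proof:** We use section 4 with
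$$r:=\lfloor(d/840)^{1/3}\rfloor,\qquad\gamma:=4r,\qquad C=16^r .$$
By averaging, it suffices to consider a deterministic algorithm on the random problem. Each primitive can be replaced by at most $d+2$ queries. We may also assume that the output is a $d$-set and is queried at the end. Since $840<10^3$, there are at most $q:=2^r$ queries for large $d$.

We answer a query $F$ by *examining* the stages in order until one is not passed. Stage $(\nu,s)$ is examined as follows, uncovering coins if they are still covered.

**(a)** Inspect $\xi(\nu,Y)$ for the $k$-subsets $Y\subseteq F^s$ in a fixed order, and stop at the first success.

**(b)** If there was no success, inspect $\xi(\mu,Y)$ for all ancestors $\mu$ of $\nu$ and all $k$-subsets $Y\subseteq F^s$.

The stage is passed exactly if a success is seen. We bound the probabilities of two events.

*Event $E_1$: some coin first uncovered in (b) succeeds.* Fix a stage $(\nu,s)$, with $\nu$ of level $\ell$. Let $U$ be the number of coins first uncovered in part (a) of this stage during the whole run. Each query yields at most one success there, so (C1) gives $\mathbb E[U]\le q/p_\ell$.

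Suppose that $\xi(\mu,Y)$ is first uncovered in part (b) of this stage. Then $\xi(\nu,Y)$ is already uncovered. It was not uncovered in part (b) for a descendant of $\nu$, since $\xi(\mu,Y)$ would have been uncovered at the same time. So it is one of the coins counted by $U$.

For each ancestor, part (b) of this stage therefore uncovers at most $U$ coins. By (C1), an ancestor of level $\ell+j$ contributes at most $qC^{-j}$ successes in expectation. The ancestors of $\nu$ have distinct levels greater than $\ell$. Summing over all stages,
$$\Pr[E_1]\le\frac{2qT}C\le8\,(3/4)^r .$$

*Event $E_2$: at the first examination of some stage $(\nu,s)$, the set $F^s$ is small and a coin newly uncovered in (a) succeeds.* By lemma 6 (ii) and (C1),
$$\Pr[E_2]\le TC^{-r}.$$

Suppose that neither event occurs, and consider the first examination of a stage $(\nu,s)$. Stages of ancestors of $\nu$ come later, so none of them has been examined. Any coin of $\nu$ or of an ancestor which is already uncovered on side $s$ was thus uncovered in (b), and it is a failure. Coins newly uncovered in (b) fail as well. If $F^s$ is small, so do those newly uncovered in (a). Hence no stage is passed at its first examination by a set which is small on that side.

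The sides alternate, and every query is small on one side. So a query examines at most two stages for the first time. In total at most $2q<2\cdot3^r\le T$ stages are examined, and no queried set passes all stages.

If $t(H)=T+1$, the output is therefore not optimal. The probability of success is at most
$$\Pr[E_1]+\Pr[E_2]+\Pr[t(H)\le T],$$
which tends to $0$ by the bounds above and lemma 6 (iii). ∎

## 7 Final Remarks

The two exponents come from the same count. A basis must hold $O(r)$ keys, each of length $O(r\log C)$, so the dimension is of order $r^2\log C$, while the work is at least $2^r$. Against a pivot rule a constant ratio $C$ suffices. Against an algorithm which may revisit a stage we take $\log C$ of order $r$.

Theorem 11 shows that an analysis which uses only monotonicity, locality and basis regularity cannot give $2^{o(\sqrt d)}$ for any pivot rule of definition 2, however much of its history the rule remembers. Rules which evaluate several candidate pivots before choosing one, such as the greatest improvement rule, are covered only by theorem 13. For such rules, and for arbitrary algorithms, our results leave the power of $d$ in the exponent between $1/3$ and $1/2$.

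Our problems are highly degenerate, and we do not claim that they can be realized by linear programs, oriented matroid programs or unique sink orientations. Finschi's question about combinatorial pivot algorithms on actual linear programs is therefore not decided here. For algorithms built on the two primitives, theorem 13 shows that a polynomial or even a quasi-polynomial bound must use properties of linear programs beyond the LP-type axioms.
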